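# Randomized Two-Process Test-and-Set with Fewer Steps and Optimal Register Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-process test-and-set with reset, implemented from atomic single-writer registers against an adaptive adversary. The algorithm of Tromp and Vitányi uses two 4-valued registers and at most 11 expected accesses per test-and-set. We reduce this to 10 with the same registers, and to 8.5 with two 12-valued registers. We also give an implementation from four binary registers, with at most 17 expected bit accesses. In all three algorithms a reset is one write. Conversely, the registers of each process must take at least four joint values, however large those of the other process are. Hence two 4-valued registers, or four bits, are optimal in this model.

## 1. Introduction

A test-and-set object lets competing processes determine a single winner, who can later release the object by a reset. Even for two processes it has no deterministic wait-free implementation from read/write registers [12, 14]. Tromp and Vitányi [17] gave a randomized one, with two 4-valued registers and at most 11 expected accesses per operation. They described it as "optimal or close to optimal", but gave no lower bound. We show that its register size is optimal and its running time is not.

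**Interprocess Communication:** The two processes run asynchronously and may stop at any moment. They communicate through atomic registers, each written by one process and read by the other.

**Randomization:** Coin flips affect the running time, but every answer must be correct. The scheduler sees each coin as soon as it is flipped and may delay the access that depends on it. This is the model of [17].

**Complexity Measures:** Time is the expected number of register accesses in one operation. Space is the number of values that the registers of each process can take.

**Related Work:** Afek, Gafni, Tromp and Vitányi [1] built $n$-process test-and-set from the two-process object. Later work has concentrated on the dependence on $n$: faster algorithms against weaker adversaries [9], resettable objects [2], fewer registers [8], and short solo executions [3]. The algorithm of [17] remains the standard two-process component [3, 9], and we know of no improvement of its bounds in its model. The two-process protocol of Chor, Israeli and Li [6] treats a coin flip and the following write as one step, which is a weaker adversary.

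The lower bound of Styer and Peterson [16] counts registers, and for two processes it requires only two, of any size. Giakkoupis and Woelfel [9] bound the tail of the two-process running time from below. Neither result restricts the number of register values.

**Present Results:** In the model above we obtain the following upper bounds. A reset always takes one access.

| | Registers of each process | Expected accesses |
|---|---|---|
| Tromp and Vitányi [17] | one, 4-valued | 11 |
| Theorem 5.7 | one, 4-valued | 10 |
| Theorem 6.3 | two, binary | 17 bit accesses |
| Theorem 7.3 | one, 12-valued | 8.5 |

Theorem 8.5 shows that no implementation exists if the registers of either process take at most three joint values. It assumes only linearizability and termination with probability 1. So the size in Theorem 5.7 and the number of bits in Theorem 6.3 are optimal. Without reset, three values are necessary and sufficient, and 7 expected accesses suffice (Section 9). We do not prove that any of the running times is optimal.

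Our first algorithm keeps the four values, the entry test and the neutral state of [17], and changes the rule for resolving a conflict. The 12-valued algorithm adds handshake bits, a device from register constructions [15]. Reading bits in a carefully chosen order goes back to Lamport [13]. The lower bound is a valency argument in the tradition of [7, 14], and it uses the familiar tactic of holding processes at their pending writes; see [4, H.6.2]. Its new ingredient is that reset forces the writes of a 3-valued process to be predictable.

## 2. Preliminaries

### 2.1 Shared Registers, Atomicity

The processes are $P_0$ and $P_1$. We write $P_i$ for either one and $P_j$ for the other. An *access* is one read or write of one register, and accesses occur one at a time. An access may be followed by local computation and by a random choice among countably many outcomes. A process remembers the contents of its own registers.

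### 2.2 Adversary

An *adaptive adversary* decides which process makes the next access and when an idle process begins its next operation. It knows the whole past, including all coins flipped so far.

### 2.3 Complexity

An operation *takes at most $c$ expected accesses* if this bound holds for every adaptive adversary, conditioned on any history preceding the operation. An implementation with a finite such bound is *wait-free*.

## 3. Test-and-Set Implementation

**Definition 3.1.** The object is in state $\bot$, $0$ or $1$, initially $\bot$. A *test-and-set* by $P_i$ in state $\bot$ returns 0 and changes the state to $i$. In state $j$ it returns 1 and changes nothing. A *reset* by $P_i$ in state $i$ restores $\bot$. The next operation of a process is a reset exactly when its last one was a test-and-set that returned 0.

**Definition 3.2.** An implementation is *linearizable* [11] if, in every finite execution, all completed operations and some pending ones can be assigned instants within their durations so that, in this order, they obey Definition 3.1. It is *terminating* if, against every adaptive adversary, with probability 1 no operation makes infinitely many accesses.

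## 4. Algorithm

Process $P_i$ owns a register $R_i$ with values me, he, choose and rst, initially rst. A local variable $w\in\{\mathrm{me},\mathrm{he}\}$ holds its preference, and $\bar w$ denotes the opposite preference.

**Algorithm 1.**

```
test_and_set:
1   if R_i = he and read R_j ≠ rst then return 1
2   w := me; write R_i := w
3   while read R_j = w do
4       write R_i := choose
5       if coin = heads or read R_j = w then w := opposite of w
6       write R_i := w
7   if w = me then return 0 else return 1

reset:
    write R_i := rst
```

Conditions are evaluated from left to right, and only as far as necessary. The fair coin is flipped immediately after the write in line 4. On heads, line 5 makes no access.

A read in line 3 that returns $w$ is a *conflict*. A *round* consists of lines 4–6 and the following read in line 3.

In [17] a process always reads after writing choose, and uses the value read to decide whether to flip a coin. Here it flips first and half of the time omits the read. Heads resolves the conflict against an opponent who keeps its preference. Tails resolves it against an opponent who has switched. So the omitted read does not lower the chance of success.

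## 5. Proof of Correctness

We first define an auxiliary variable that follows the state of the object, and use it to linearize executions. We then show that every round succeeds with probability at least $1/2$.

**Definition 5.1.** A *winning read* is a read upon which a test-and-set returns 0, and a *losing read* is one upon which it returns 1. A process is

- *free* initially, and from a reset until its next write in line 2;
- *holding* from a winning read until its reset;
- *parked* from a losing read in line 3 until a read in line 1 returns rst;
- *competing* at all other times.

The auxiliary variable $Z$ is initially $\bot$. A winning read of $P_i$ sets $Z:=i$. A losing read of $P_i$ that does not return rst sets $Z:=j$. A reset sets $Z:=\bot$.

A register contains rst exactly when its owner is free. It contains me while the owner is holding and he while the owner is parked. A competing process has a pending test-and-set.

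**Lemma 5.2.** At all times:

(a) at most one process is parked;

(b) if $P_i$ is holding, then $Z=i$;

(c) if $Z=i$, then $P_i$ is holding, or $P_i$ is competing and $P_j$ is parked.

Moreover, $Z\ne j$ just before a winning read of $P_i$, and $Z\neq i$ just before a losing read of $P_i$.

*Proof.* We use induction on the accesses. Consider an access of $P_i$.

*A winning read.* It does not return me, so $P_j$ is not holding. Also $P_i$ is not parked. By (c), $Z\ne j$, and setting $Z:=i$ preserves the assertions.

*A losing read.* Process $P_j$ is not parked: in line 1 this follows from (a), and in line 3 from $R_j\ne\mathrm{he}$. Since $P_i$ is not holding, (c) gives $Z\neq i$. After the read $P_i$ is parked. If $R_j=\mathrm{rst}$, then $P_j$ is free and $Z=\bot$. Otherwise $P_j$ is holding or competing, so setting $Z:=j$ preserves (c).

*A read of rst in line 1.* Before it, $P_i$ is parked and $P_j$ is free. Hence $Z=\bot$, and $P_i$ may become competing.

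*A reset.* By (b), $Z=i$ and $P_j$ is not holding, so setting $Z:=\bot$ preserves the assertions.

Any other access at most turns a free process into a competing one. ∎

**Theorem 5.3.** Algorithm 1 is linearizable.

*Proof.* By Lemma 5.2, $Z$ changes only from $\bot$ to some $i$, and from $i$ to $\bot$ at a reset by $P_i$. Place each reset at its write.

When $Z$ changes from $\bot$ to $i$, process $P_i$ has a test-and-set in progress. Place that operation there, with result 0. It cannot return 1, since $Z=i$ until $P_i$ resets. Every operation that returns 0 is placed in this way, since $Z=i$ after its winning read.

Now consider an operation of $P_i$ that returns 1. If its losing read does not return rst, place it just after that read, when $Z=j$. Otherwise an earlier read of the same operation returned a value other than rst. Then $P_j$ performed a reset between the two reads, and we place the operation just before that reset. Again $Z=j$.

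The resulting sequence obeys Definition 3.1, with $Z$ as the state. ∎

This proof does not depend on how line 5 selects $w$. That choice matters only for the running time.

**Definition 5.4.** A process *leans to* me if it is free or holding, and leans to he if it is parked. If its next access is in line 3, 5 or 6, it leans to its current preference.

**Lemma 5.5.** Suppose that $P_j$ leans to $\ell$ at the start of an interval during which $R_i\in\{\mathrm{choose},\bar\ell\}$. Then throughout the interval $P_j$ leans to $\ell$ and $R_j\ne\bar\ell$. If $\ell=\mathrm{he}$, then also $R_j\ne\mathrm{rst}$.

*Proof.* The reads of $P_j$ return neither $\ell$ nor rst. So it has no conflict, keeps its preference in line 5, and does not get past line 1 if parked. On leaving the loop it becomes holding if $\ell=\mathrm{me}$ and parked if $\ell=\mathrm{he}$. A free process enters line 3 with preference me. Thus $P_j$ keeps leaning to $\ell$. The register of such a process contains $\ell$ or choose, or possibly rst when $\ell=\mathrm{me}$. ∎

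**Lemma 5.6.** Conditioned on any history preceding the first write of a round, the round ends in a conflict with probability at most $1/2$.

*Proof.* Let $P_i$ begin the round with preference $w$, and let $v$ be the value it writes in line 6. During the round $R_i\in\{\mathrm{choose},v\}$. By Lemma 5.5, there is no conflict if $P_j$ leans to $\bar v$ at some time in the round.

When the round begins, $P_j$ cannot be between a read of rst in line 1 and its write in line 2. That read would precede the write of $P_i$ in line 2, and $R_j$ would have been he ever since. But the first conflict of the current operation of $P_i$ found $R_j=\mathrm{me}$. Two cases remain.

*Case 1: $P_j$ leans to some $\ell$.* If $\ell=w$, then heads gives $v=\bar\ell$. If $\ell=\bar w$, suppose that $P_i$ gets tails. By Lemma 5.5 its read in line 5 does not return $w$, so $v=w=\bar\ell$. In either situation one outcome of the coin of $P_i$ excludes a conflict.

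*Case 2: the next access of $P_j$ is in line 4.* Neither process has written between its latest conflict and the start of the round. The later of these two conflicts shows that the preferences are equal. So $R_j=w$ until $P_j$ executes line 4.

If $P_i$ determines $v$ before that write, then $v=\bar w$, because it either gets heads or reads $w$. Thus the round cannot end in a conflict before that write.

When $P_j$ does execute line 4, a fresh coin makes it lean to $w$ or to $\bar w$, each with probability $1/2$. If $v$ is already determined, leaning to $w$ excludes a conflict. Otherwise $P_i$ has tails and has not yet read. Then leaning to $\bar w$ gives $v=w$, as in Case 1, and excludes a conflict. So one outcome of the coin of $P_j$ suffices, and which one is fixed before that coin is flipped. ∎

**Theorem 5.7.** Algorithm 1 is a linearizable wait-free implementation of two-process test-and-set from two 4-valued single-writer registers. Against an adaptive adversary a test-and-set takes at most 10 expected accesses, and a reset takes one.

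*Proof.* There are at most 3 accesses before the first round. By Lemma 5.6, round $k$ is begun with probability at most $2^{1-k}$. A round has at most 3 accesses on heads and at most 4 on tails, and its coin is independent of the event that it is begun. Hence the expected cost after a conflict is at most

$$\sum_{k\ge1}2^{1-k}\cdot\tfrac72=7. \tag{5.1}$$

The total is at most 10. Linearizability is Theorem 5.3. ∎

## 6. Binary Registers

We replace $R_i$ by two atomic bits $p_i,q_i$, using the code

$$\mathrm{rst}=00,\qquad \mathrm{me}=10,\qquad \mathrm{choose}=11,\qquad \mathrm{he}=01.$$

Every write of Algorithm 1 changes one bit, except for a change from he to me in line 2. We perform that change in two writes, passing through choose. The value therefore moves along the path rst – me – choose – he.

Each read is replaced by a *test*. A test checks the listed bits in order and answers no at the first mismatch.

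| Question | Lines | Bits checked |
|---|---|---|
| $R_j=\mathrm{rst}$? | 1 | $p_j=0,\ q_j=0,\ p_j=0$ |
| $R_j=\mathrm{me}$? | 3 | $q_j=0,\ p_j=1$ |
| $R_j=\mathrm{he}$? | 3, 5 | $p_j=0,\ q_j=1$ |
| $R_j\in\{\mathrm{me},\mathrm{rst}\}$? | 5 | $q_j=0$ |

The last test is used in line 5 when $w=\mathrm{me}$. There we deliberately treat rst like me.

**Lemma 6.1.** The answer of every test is true at some instant during the test.

*Proof.* This is clear for the answer no, and for the one-bit test. If a test for me answers yes, then $R_j$ was first in $\{\mathrm{rst},\mathrm{me}\}$ and later in $\{\mathrm{me},\mathrm{choose}\}$. Since it moves along the path, it was me at some instant.

During a test by $P_i$ for he or rst we have $q_i=1$. In that period $P_j$ cannot enter the value me and then move from me to choose, because between these writes its own test for me would have to answer yes.

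If a test for he answers yes although $R_j$ is never he, then $R_j$ goes from rst to choose. If a test for rst answers yes although $R_j$ is never rst, then its values at the three reads are he, me, he. Both require the excluded behavior. ∎

Linearizable replacements of reads need not preserve probabilities against an adaptive adversary [10]. We therefore check the rounds again.

**Lemma 6.2.** Lemma 5.6 holds for the binary algorithm.

*Proof.* Suppose that $R_i\in\{\mathrm{choose},\bar\ell\}$. Any test begun by a process leaning to $\ell$ then answers no at its first bit. So Lemma 5.5 holds for a process that is not inside a test at the start of the interval. Its last sentence shows that treating rst like me does not affect Case 1.

By Lemma 6.1, a conflict still requires $R_j=v$ at some instant. It remains to consider tests that are in progress at the two writes in line 4 used in the proof of Lemma 5.6.

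*$P_j$ is inside a test when $P_i$ begins the round.* A test in line 1 answers no, because $P_j$ became parked after the current operation of $P_i$ wrote me. So $P_j$ stays parked and Case 1 applies.

Otherwise $P_j$ is testing for its preference $u$, and the first bit has matched. The second bit matches unless $R_i=\bar u$ when it is read. If it does not match, then $v=\bar u$. In that event $R_j\in\{u,\mathrm{choose}\}$ up to that read, and $P_j$ leans to $u$ afterwards, so there is no conflict. We may therefore treat the test as having already answered yes.

For a test in line 5 this gives Case 1. For a test in line 3 it gives Case 2, where we need $u=w$. Consider the instant at which the latest conflict of $P_i$ found $R_j=w$. If $P_j$ wrote $u$ before that instant, then $u=w$. Otherwise its first bit matched while $R_i=w$, which also forces $u=w$.

*In Case 2, $P_i$ is inside its test in line 5 when $P_j$ executes line 4.* This is a two-bit test, so $w=\mathrm{he}$. With probability $1/2$ the coin of $P_j$ makes it lean to he. Then $R_j$ stays in $\{\mathrm{choose},\mathrm{he}\}$, the test answers yes, and $v=\mathrm{me}$. There is no conflict. ∎

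**Theorem 6.3.** Two-process test-and-set has a linearizable wait-free implementation from four atomic single-writer bits. Against an adaptive adversary a test-and-set takes at most 17 expected accesses, and a reset takes one.

*Proof.* Place each test at the instant given by Lemma 6.1.

The intermediate value choose in line 2 is invisible. Indeed, $P_j$ is free at the instant of the preceding test of $P_i$, and $q_i=1$ from then until line 2 is completed. In that period $P_j$ performs only tests for me, and these stop without reading $p_i$. So the two writes can be regarded as one, at the time of the second.

We obtain an execution of Algorithm 1 with a modified line 5. The proof of Theorem 5.3 applies to it.

Line 1, line 2 and the first test in line 3 cost at most $3+2+2$ accesses. A round costs at most $2+2+\frac12\cdot2=5$ in expectation. By Lemma 6.2 the total is at most $7+2\cdot5=17$. ∎

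## 7. Fewer Accesses with Twelve Values

In Algorithm 1 the adversary can force the first conflict. It does not help simply to randomize the initial preference: while one process is delayed, the other can win, reset and try again until its coin is unfavorable. We prevent this by letting a reset cancel an operation that the winner has already seen.

The register is now $R_i=(s_i,k_i,a_i)$, where $s_i\in\{\mathrm{me},\mathrm{he},\mathrm{choose}\}$ and $k_i,a_i$ are bits. Initially it is $(\mathrm{he},0,0)$. Process $P_i$ is *in* if $k_i\ne a_j$, and *out* otherwise. Its *shown value* $S_i$ is $s_i$ when it is in, and rst when it is out. One read of $R_j$ tells $P_i$ both $S_i$ and $S_j$. In the code, fields of $R_j$ refer to the latest read.

**Algorithm 2.**

```
test_and_set:
1    read R_j; if S_i ≠ rst and S_j ≠ rst then return 1
2a   write (s_i, k_i) := (choose, 1 - a_j)
2b   read R_j
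     if S_j = me then w := he
     else if S_j = choose then w := me or he, by a fair coin
     else w := me
2c   write s_i := w
3-7  as in Algorithm 1, writing s_i and comparing S_j with w

reset:
     write (k_i, a_i) := (a_j, k_j)
```

There is one further rule. If any read after line 1 finds $S_i=\mathrm{rst}$, the operation *aborts*: it returns 1 at once. Such a read counts neither as a conflict nor as a losing read.

We use Definition 5.1 with shown values in place of register values. Now *free* means out, and a process also ceases to be parked when it is put out.

**Lemma 7.1.** Algorithm 2 is linearizable. Moreover, only the following accesses change which processes are in.

(i) The write in line 2a puts $P_i$ in if it was out at line 1.

(ii) A reset by $P_i$ puts $P_i$ out. It also puts $P_j$ out if $P_j$ was in at the winning read of $P_i$.

*Proof.* We prove (i), (ii) and Lemma 5.2 by a joint induction.

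By Lemma 5.2(b), $P_j$ does not reset while $P_i$ is holding. So $a_j$ is unchanged between the winning read and the reset of $P_i$, and the reset puts $P_i$ out. If $P_j$ was out at the winning read, the reset leaves $a_i$ unchanged. If $P_j$ was in, it has stayed in with the same $k_j$, and the reset puts it out. In particular, no reset puts a process in.

Thus a process that is out at line 1 is still out, with $a_j$ unchanged, when it executes line 2a. That write puts it in. If it was in at line 1, the write leaves $k_i$ unchanged.

The induction step for Lemma 5.2 is as before. The only new change of status is that a reset by $P_i$ may make $P_j$ free. This preserves the assertions, since $Z=\bot$ after the reset.

The proof of Theorem 5.3 now covers all operations except aborted ones. For a losing read that finds rst, note that the preference he arises only after an earlier read has found $P_j$ in. An aborting process was in at line 1 or just after line 2a. So $P_j$ performed a reset during the operation, and we place the operation just before that reset. ∎

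**Lemma 7.2.** In Algorithm 2, the first read in line 3 of an operation is a conflict with probability at most $1/2$. Lemma 5.6 holds for the subsequent rounds.

*Proof.* Consider an operation of $P_i$. Once $P_i$ is out after line 2a, it has no further conflict. So we need only follow the execution while it is in.

We now say that $P_j$ leans only when it is in, and then as follows:

- to he, if it is parked;
- to its preference, if its next access is in line 2c, 3, 5 or 6;
- to me, if it is holding and $P_i$ was in at its winning read.

The proof of Lemma 5.5 applies to shown values. It now gives $S_j\in\{\ell,\mathrm{choose}\}$, because a reset by a leaning process would put $P_i$ out.

Let $v$ be the preference that $P_i$ selects in line 2b. It differs from the value of $S_j$ at that read. If $P_j$ leans to some $\ell$ at that time, then $P_i$ sees $\ell$ or choose. So $v=\bar\ell$ with probability at least $1/2$, and this excludes a conflict.

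Otherwise, until $P_j$ begins to lean, $S_j$ can change only to rst or choose, and hence differs from $v$. It can begin to lean only at its read in line 2b or its write in line 4. In line 2b it sees $v$ and selects $\bar v$, or it sees choose and flips a coin. In line 4 it flips a coin. In each case it leans to $\bar v$ with probability at least $1/2$. This proves the first assertion.

Now suppose that $P_i$ has had a conflict. Then $S_j$ changed to $v$ after the read of $P_i$ in line 2b, so $P_j$ executed line 2c or 6 after that read. From then on, while $P_i$ is in, $P_j$ stays in and cannot get past line 1. So it always either leans or is about to execute line 4. These are the two cases in the proof of Lemma 5.6, and the argument for them is unchanged. ∎

**Theorem 7.3.** Algorithm 2 is a linearizable wait-free implementation of two-process test-and-set from two 12-valued single-writer registers. Against an adaptive adversary a test-and-set takes at most 8.5 expected accesses, and a reset takes one.

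*Proof.* There are at most 5 accesses up to and including the first read in line 3. By Lemma 7.2 and (5.1), the remaining expected cost is at most $\frac12\cdot7$. Linearizability is Lemma 7.1. ∎

## 8. Lower Bound on Register Size

Call the processes $A$ and $B$. The *value* of a process is the joint content of all registers it owns. Suppose that in some linearizable terminating implementation $B$ has at most three values. We construct an adversary that, with positive probability, prevents both processes from returning.

The idea is that reset leaves $B$ no choice about its next value whenever $A$ might lose. This lets the adversary predict the writes of $B$ in spite of its coins.

A *configuration* is a pair $(q,s)$ of local states of $A$ and $B$, reachable with positive probability in an execution where each has invoked one test-and-set and nothing else. A local state includes the value of the process.

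The *verdict* of a return is $A$ if $A$ returns 0 or $B$ returns 1, and is $B$ otherwise. By linearizability, two returns in such an execution have the same verdict. We write $\bar\omega$ for the verdict opposite to $\omega$.

**Definition 8.1.** Let $V(q,y)$ be the set of verdicts that $A$ reaches with positive probability when it runs alone from $q$ and the value of $B$ is $y$. If $A$ has already returned, this set consists of its verdict.

In a configuration where $B$ has value $y$, the set $V(q,y)$ is nonempty. It equals $\{\omega\}$ if $B$ has returned with verdict $\omega$. An access of $A$ can only shrink it. If the next access of $A$ is a write, with possible resulting states $q'$, then for every $y$,

$$V(q,y)=\bigcup_{q'}V(q',y). \tag{8.1}$$

**Lemma 8.2.** Let $B\in V(q,y)$. Suppose that $(q,s_1)$ and $(q,s_2)$ are configurations in which $B$ is about to change its value from $y$ to $y_1$ and to $y_2$, respectively. Then $y_1=y_2$.

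*Proof.* Otherwise $y,y_1,y_2$ are all the values of $B$. Let $A$ run alone and return 1, reaching a state $q^*$. The same run is possible from both configurations. Allowing $B$ at most one write, we see that each of the three values occurs in a configuration where $A$ is in state $q^*$.

From $(q^*,s_1)$, let $B$ run alone. It must return 0. Let it then complete a reset, leaving some value $z$. A second test-and-set of $A$, running alone, now returns 0.

That run of $A$ depends only on $q^*$ and $z$. So it is also possible from a configuration where $A$ is in state $q^*$, $B$ has value $z$, and no reset has been invoked. Then $A$ returns 1 and later 0, with no reset in the execution. This is not linearizable. ∎

We next choose a starting point. Let $q_0$ be a state of $A$ after its invocation and before any access. Fix a complete run $\rho$ of the first test-and-set of $B$ alone, of positive probability, with successive values $y^0,\dots,y^m$.

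A process that runs alone from the beginning returns 0. Hence $V(q_0,y^0)=\{A\}$ and $V(q_0,y^m)=\{B\}$. Let $r<m$ be the last index with $V(q_0,y^r)=\{A\}$. Let $s_0$ be the state in $\rho$ in which $B$ is about to change $y^r$ to $y^{r+1}$.

From $(q_0,s_0)$ we schedule only single accesses of $A$ and *moves* of $B$. In a move, $B$ performs its pending write and continues alone until it returns or is again about to change its value. A move ends with probability 1.

The *trace* of such an execution lists, for each move, the pair $(y,x)$ of the new value of $B$ and the current value of $A$. For a trace $h$, let $\mathcal A_h$ and $\mathcal B_h$ be the sets of states of $A$ and of $B$ that occur with trace $h$.

Every pair in $\mathcal A_h\times\mathcal B_h$ occurs with trace $h$. To see this, take an execution producing the state of $A$. Replace the moves of $B$ by those of an execution producing the state of $B$. Each process sees the same values as before.

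Call a nonempty trace $h$, whose last value of $B$ is $y$, *closed with verdict $\omega$* if $V(q,y)=\{\omega\}$ for all $q\in\mathcal A_h$. All other traces, including the empty one, are *open*.

If $B$ has returned in some state of $\mathcal B_h$, then $h$ is closed. If $h$ is open and nonempty, then $B\in V(q,y)$ for some $q\in\mathcal A_h$. By Lemma 8.2, therefore, for every open $h$ all states in $\mathcal B_h$ are about to write the same value. We denote it by $\mathrm{next}(h)$.

**Definition 8.3.** Consider a configuration with trace $h$, in which $A$ has state $q$ and value $x$, and $B$ has value $y$. Its *forecast* $F(h,x)$ is the verdict of $h$ if $h$ is closed. Otherwise

$$F(h,x)=F\bigl(h\cdot(\mathrm{next}(h),x),\,x\bigr).$$

The configuration is *critical* if $V(q,y)=\{\omega\}$ and $F(h,x)=\bar\omega$ for some $\omega$.

The recursion ends, since otherwise $B$ running alone would never return. Let $y^*$ be the value of $B$ in the closed trace where it ends. Since $A$ has not moved,

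$$V(q,y^*)=\{F(h,x)\}. \tag{8.2}$$

In a critical configuration the trace is open, so $B$ has not returned. Also $V(q,y^*)\neq V(q,y)$, so $A$ has not returned.

The configuration $(q_0,s_0)$ is critical. Indeed, its recursion follows the values of $\rho$ and ends at some $y^t$ with $t>r$. The set $V(q_0,y^t)$ is then a singleton different from $\{A\}$, so the forecast is $B$.

**Lemma 8.4.** From every critical configuration, the adversary can schedule at least one access and reach a critical configuration with probability 1.

*Proof.* Use the notation of Definition 8.3 and (8.2). Suppose first that the next access of $A$ is a read, or a write that preserves the forecast. Scheduling it leaves the configuration critical.

Otherwise $A$ is about to change its value to some $x'$ with $F(h,x')=\omega$. Put $y_1=\mathrm{next}(h)$. Note that moves from open traces preserve the forecast.

*Case 1: $V(q,y_1)=\{\omega\}$.* Let $B$ move. The verdict set is $\{\omega\}$ and the forecast remains $\bar\omega$.

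*Case 2: $V(q,y_1)=\{\bar\omega\}$.* Let $A$ write, and then let $B$ move. By (8.1) the verdict set is $\{\bar\omega\}$, and the forecast is $\omega$.

*Case 3: $V(q,y_1)=\{A,B\}$.* Put $h_1=h\cdot(y_1,x)$ and $h_1'=h\cdot(y_1,x')$. Every state $q'$ that can result from the write of $A$ belongs to both $\mathcal A_{h_1}$ and $\mathcal A_{h_1'}$, because the write can follow or precede the move.

By (8.1), both traces are open, and $B\in V(q',y_1)$ for some such $q'$. Lemma 8.2, applied to this $q'$, gives $\mathrm{next}(h_1)=\mathrm{next}(h_1')$. Call this value $y_2$.

The values $y,y_1,y^*$ have different verdict sets at $q$, so they are all the values of $B$. Since $y_2\ne y_1$, there are two possibilities.

- If $y_2=y$, let $B$ move twice. The verdict set is $\{\omega\}$ and the forecast is $\bar\omega$.
- If $y_2=y^*$, let $A$ write and then let $B$ move twice. By (8.1) and (8.2) the verdict set is $\{\bar\omega\}$, and the forecast is $\omega$.

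In every case the resulting configuration is critical. ∎

**Theorem 8.5.** In every linearizable implementation of two-process test-and-set with reset from atomic single-writer registers that terminates against adaptive adversaries, the registers of each process take at least four joint values. In particular, an implementation from binary registers needs at least four of them.

*Proof.* Suppose that $B$ has at most three values. With positive probability the adversary reaches $(q_0,s_0)$. It then applies Lemma 8.4 forever. Neither operation returns, and one of them makes infinitely many accesses, contradicting termination. For binary registers it follows that each process owns at least two. ∎

The proof places no bound on the registers of $A$, on local memory, or on the length of a reset.

## 9. Remark on Single-Use Test-and-Set

Suppose that each process performs at most one test-and-set and there is no reset. Then the value rst can be dropped. Initialize both registers to he, and start Algorithm 1 at line 4 with $w=\mathrm{he}$.

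The first process to return leaves its preference in its register, so the other can return only with the opposite preference. A process returns 1 only after the other has written. The algorithm is therefore linearizable. Lemma 5.6 applies if we regard the initial state as a conflict for both processes. By (5.1), an operation takes at most 7 expected accesses.

Two values do not suffice for either process. Section 8 uses reset only in Lemma 8.2, and that lemma is trivial when $B$ has two values. So, with single-writer registers and an adaptive adversary, each process needs exactly three values for a single use and exactly four when the object can be reset. The least possible expected number of accesses remains open in both cases.
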